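# Online Control against All Stationary Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online control of a known Markov system with arbitrary state and action spaces and adversarial bounded costs. The benchmark is the class of all stationary policies, and no policy is assumed to mix. We assume only that the controller can catch up with any other controller within $D$ steps, with probability one half. We prove that the minimax regret of every such system equals that of a stateless game played on its steady-state distributions, up to a factor $O(\log^3T)$ and an additive $\sqrt T$, and we give a formula for both. When the transition laws have density at most $n$ with respect to a common distribution, the regret is $\tilde O(\sqrt{nDT})$, which is optimal in $n$ and $T$ up to logarithms. The main tool is a resolvent bound for Markov kernels that requires neither reversibility nor a spectral gap.

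## 1 Introduction

A standard approach to control under adversarial costs has two steps. One first solves an idealized game, in which the learner picks a steady-state distribution and immediately pays its cost. One then uses fast mixing to show that actual costs are close to idealized ones. Even-Dar et al. (2009) introduced this approach for Markov decision processes (MDPs) in which every policy mixes. Cohen et al. (2018) brought it to linear-quadratic (LQ) control, and observed that nondegenerate noise forces every linear policy of bounded energy to mix. Their relaxation also contains the steady states of nonlinear policies, but their regret bound covers only strongly stable linear ones.

There is a real obstacle to going further. A nonlinear policy can use the state as a clock, for example by oscillating in step with a daily energy price. Its cost may then be far below its steady-state cost. On an infinite state space there are infinitely many such policies, so they cannot be enumerated as experts either.

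We show that steady states determine the regret nonetheless. Our assumption is a weak form of controllability, a finite *catch-up time* $D$, which both uniformly mixing MDPs and controllable linear systems satisfy. There are two main results.

* **The regret of every system** (Theorem 6.1). Let $N(\delta)$ be the largest number of disjoint sets that each receive mass at least $\delta$ from some steady state. Up to a factor $O(\log^3T)$ and an additive $\sqrt T$, the minimax regret against all stationary policies is
$$\sup_{0<\delta\le1}\ \delta\sqrt{T\min\{T,\log N(\delta)\}},$$
and so is the regret of the idealized game. Sublinear regret is therefore possible exactly when every $N(\delta)$ is finite. With finitely many actions the regret is always $\tilde O(\sqrt T)$, whatever the state space.

* **A sharp bound for noisy systems** (Theorem 5.3). If the benchmark's transition laws have density at most $n$ with respect to a fixed distribution, the regret is $\tilde O(\sqrt{nDT})$. For an MDP of rank $d$ one can take $n=d$. In the Gaussian LQ model, $n$ is essentially the horizon at which it becomes possible, in the worst case, to compete with nonlinear policies (Theorem 7.1).

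The proofs rest on the fact that a noisy chain is a poor clock. Suppose a Markov chain cannot reliably remember one of $k$ messages for $h$ steps. We show that its distribution, as a function of time, lies near a subspace of $\mathbb R^T$ of dimension $O(hk^3\log^2T)$. The subspace is the same for all such chains, on all state spaces. It gives a convex relaxation containing every policy, on which a regularized learner changes its plan slowly enough for the system to follow.

We assume known dynamics, full information and an oblivious adversary. The results concern regret; we do not claim computational efficiency on general state spaces.

### 1.1 Related Work

Even-Dar et al. (2009) obtain $O(\sqrt T)$ regret, independently of the number of states, under uniform mixing. Abbasi-Yadkori et al. (2013) and Dick et al. (2014) keep this assumption. Without mixing, Dekel and Hazan (2013) treat finite deterministic MDPs. Chandrasekaran and Tewari (2021) obtain $\tilde O(\Delta^2\sqrt{ST})$ regret in MDPs with $S$ states, diameter $\Delta$ and a self-loop, using one expert per deterministic policy. Dai et al. (2022) study that setting with bandit feedback. These last three results need a finite state space.

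For linear systems, the guarantee of Cohen et al. (2018) has been extended to convex costs, adversarial noise and fast rates (Agarwal et al., 2019a,b; Simchowitz, 2020), still against stable linear controllers. Xu (2026) treats general policy classes for linear systems with convex costs. That work proves an equivalence with learning under switching costs, and bounds the regret for nonlinear policies by the logarithm of their number or by a relative entropy. Bhatia and Sridharan (2020) give general bounds through complexity and stability terms. Our contribution is to determine the complexity of the class of all policies. The catch-up time is a variant of the chasability of Emek et al. (2020) and of the switching procedure of Chandrasekaran and Tewari.

Our condition on Markov chains is a packing form of Doeblin's condition (Doeblin, 1937). That condition gives convergence to a periodic regime, but at a rate its constants do not control. Dmitriev and Dynkin (1946) and Karpelevich (1951) located the eigenvalues of stochastic matrices of a given size. Theorem 3.2 is a resolvent estimate in that spirit for general kernels; we have not found it in the literature. The use of one fixed basis for many systems comes from spectral filtering (Hazan et al., 2017), where the dynamics are symmetric. Density bounds on transitions are used in offline reinforcement learning (Xie and Jiang, 2021).

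The scheme of relaxing, extracting a controller and tracking a slowly moving plan follows Cohen et al. (2018). Entropic regularization of occupancy measures is due to Zimin and Neu (2013).

## 2 Background

### 2.1 Controlled Markov Processes

The state space $\mathcal X$ and action space $\mathcal U$ are standard Borel, and $x_{t+1}\sim P(\cdot\mid x_t,u_t)$. For a signed measure $\mu$, write $\mu_+$ for its positive part, $\langle f,\mu\rangle=\int f\,d\mu$, and $\|\mu\|=\sup_{|f|\le1}\langle f,\mu\rangle$. Two distributions are thus at distance at most 2. Markov kernels act on measures from the right and on bounded functions from the left, and increase neither norm.

A *flow* of length $h$ is a sequence $F_1,\dots,F_h$ of distributions on $\mathcal X\times\mathcal U$ with $F^x_{t+1}=F_tP$, where the superscript $x$ denotes the state marginal. Flows form a convex set that is closed under limits in norm. Every controller induces a flow. Conversely, a flow is realized by starting from $F_1^x$ and using its *decision rules*, the conditional laws of $u$ given $x$ under each $F_t$.

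**Definition 2.1 (Catch-up time).** The system has catch-up time $D$ if, for every flow $F$ of length $D$ and every state distribution $\alpha$, there is a flow $G$ of length $D$ with $G_1^x=\alpha$ and $\|G_DP-F_DP\|\le1$.

If every decision rule contracts distances by $e^{-1/t_{\rm mix}}$, then $D=\lceil t_{\rm mix}\rceil$ works: copy the rules of $F$. A controllable linear system on $\mathbb R^d$ with additive i.i.d. noise has catch-up time $d$: simulate $F$ with the observed noise, and add inputs that cancel the initial gap.

### 2.2 Problem Setting

Each action $u_t$ produces a *label* $l_t\in\mathcal L$ through a fixed Markov kernel, and the cost of round $t$ is $c_t(x_t,l_t)$. The choice $l_t=u_t$ gives general state-action costs, and a constant label gives state costs. For a distribution $\mu$ of $(x,u)$, let $\bar\mu$ be the induced distribution of $(x,l)$.

The costs are arbitrary measurable functions $c_1,\dots,c_T:\mathcal X\times\mathcal L\to[0,1]$, fixed in advance, where $T\ge2$. The learner knows the system and its own initial distribution. It sees $x_t$ before acting and $c_t$ afterwards.

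A *policy* $\pi$ is any Markov kernel from states to actions, and $P_\pi$ is its closed-loop kernel. A *benchmark* is a policy together with an initial distribution $\alpha$, which it may choose freely. With $J_T$ denoting expected total cost, the minimax regret is
$$\mathcal R_T=\inf_{\mathcal A}\ \sup_{c_1,\dots,c_T}\Big(J_T(\mathcal A)-\inf_{\pi,\alpha}J_T(\pi,\alpha)\Big).$$

The set of *steady states* is $\mathcal S=\{\bar\mu:\mu P=\mu^x\}$. In the *idealized game* the learner picks $\bar\mu_t\in\mathcal S$, pays $\langle c_t,\bar\mu_t\rangle$, and competes with the best fixed element of $\mathcal S$. We denote its minimax regret by $\mathcal R_T^{\rm ideal}$.

## 3 Forgetfulness

This section introduces the property that replaces mixing.

**Definition 3.1.** Let $k\ge2$ and $h\ge1$ be integers. A Markov kernel $M$ is *$(k,h)$-forgetful* if there are no distributions $\alpha_1,\dots,\alpha_k$ and disjoint sets $E_1,\dots,E_k$ with $\alpha_jM^h(E_j)\ge1/2$ for all $j$.

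For example, if $M(x,\cdot)\le n\nu$ for a distribution $\nu$ and all $x$, then $M$ is $(k,1)$-forgetful for every $k>2n$. A forgetful chain may be reducible, periodic or arbitrarily slow. However, it can sustain an oscillation only at frequencies close to fractions with small denominators. Put
$$\omega(\theta)=\min_{1\le q<k}\operatorname{dist}(q\theta,\mathbb Z).$$

**Theorem 3.2.** If $M$ is $(k,h)$-forgetful and $\omega(\theta)>0$, then, on bounded measurable complex functions,
$$\big\|(e^{2\pi i\theta}-M)^{-1}\big\|\le64k^2\Big(h+\frac1{\omega(\theta)}\Big).$$

The proof uses an elementary lemma, proved in Appendix A.

**Lemma 3.3.** If $\omega(\theta)>0$, there are integers $t_1,\dots,t_k\in[0,1/\omega(\theta)]$ such that the points $e^{2\pi i\theta t_j}$ are at mutual distance at least $1/(2k)$.

*Proof of Theorem 3.2.* Let $z=e^{2\pi i\theta}$, let $\|f\|_\infty=1$, and put $\epsilon=\|Mf-zf\|_\infty$. Telescoping gives $\|M^tf-z^tf\|_\infty\le t\epsilon$. Fix $\xi>0$. After multiplying $f$ by a constant of modulus one, there is a state $x$ at which $f(x)$ is real and at least $1-\xi$. The chain started at $X_0=x$ satisfies
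$$\mathbb E|f(X_t)-z^t|^2\le2-2\operatorname{Re}\big(z^{-t}M^tf(x)\big)\le2(\xi+t\epsilon).$$
With $t_j$ from Lemma 3.3, the sets $E_j=\{|f-z^{t_j+h}|<1/(4k)\}$ are disjoint. Markov's inequality gives
$$\Pr(X_{t_j+h}\notin E_j)\le32k^2\big(\xi+(h+1/\omega(\theta))\epsilon\big).$$
By forgetfulness, applied to the laws of the $X_{t_j}$, the left side exceeds $1/2$ for some $j$. Letting $\xi\to0$ gives $1\le64k^2(h+1/\omega(\theta))\epsilon$.

It remains to check that $z-M$ is invertible. The spectrum of $M$ lies in the closed unit disc. If it contained $z$, then $z$ would be a boundary point of the spectrum and hence an approximate eigenvalue, which we have just excluded. ∎

**Definition 3.4.** An orthogonal projection $\Pi$ of $\mathbb R^T$ *reproduces* the distributions $q_1,\dots,q_T$ if $\|q_t-\sum_s\Pi_{ts}q_s\|\le1/T$ for all $t$.

Reproduction is preserved when one Markov kernel is applied to every $q_t$. We verify it by the following test.

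> (∗) Suppose that for every real $|f|\le1$, the sequence $y_t=\langle f,q_t\rangle$ is within $1/(2T^2)$ of the range of $\Pi$ in the maximum norm. Then $\|y-\Pi y\|_2\le1/(2T)$, and so $\|q_t-\sum_s\Pi_{ts}q_s\|\le1/(2T)$.

**Theorem 3.5.** There is a projection of rank $O(hk^3\log^2T)$, depending only on $k$, $h$ and $T$, that reproduces $(\alpha M^{t-1})_{t=1}^T$ for every $(k,h)$-forgetful $M$ and every $\alpha$.

*Proof.* Write $R(\lambda)=(\lambda-M)^{-1}$. Let $z=e^{2\pi i\theta}$ and $\lambda=(1+1/T)z$. Then $\|R(\lambda)\|\le T$. When $\omega(\theta)>0$, the identity $R(\lambda)=R(z)(I-zR(\lambda)/T)$ also gives $\|R(\lambda)\|\le2\|R(z)\|$. By Theorem 3.2,
$$\|R(\lambda)\|\le W(\theta):=\min\{T,\Lambda/\omega(\theta)\},\qquad\Lambda=256hk^2 .$$
Bounding $W$ by a sum over $q<k$ shows that $\int_0^1W\le2k\Lambda(1+\log T)$.

Partition $[0,1]$ at the points $\theta_0=0$ and $\theta_{j+1}=\min\{1,\theta_j+1/(26W(\theta_j))\}$. Since $1/W$ is 1-Lipschitz, every interval except the last contributes at least $1/27$ to $\int W$. There are therefore $O(hk^3\log T)$ intervals.

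Let $\gamma_j$ be the corresponding arc of the circle $|\lambda|=1+1/T$, and $\lambda_j$ its first point. On $\gamma_j$ we have $|\lambda-\lambda_j|\,\|R(\lambda_j)\|\le1/2$. Hence the series $R(\lambda)=\sum_{p\ge0}(\lambda_j-\lambda)^pR(\lambda_j)^{p+1}$, cut after $L$ terms, has error at most $2^{1-L}T$. Substituting it into $M^{t-1}=\frac1{2\pi i}\oint\lambda^{t-1}R(\lambda)\,d\lambda$ gives, for $1\le t\le T$,
$$\Big\|M^{t-1}-\sum_j\sum_{p<L}\phi_{jp}(t)R(\lambda_j)^{p+1}\Big\|\le e\,2^{1-L}T,\qquad\phi_{jp}(t)=\frac1{2\pi i}\int_{\gamma_j}\lambda^{t-1}(\lambda_j-\lambda)^p\,d\lambda .$$
The functions $\phi_{jp}$ do not depend on $M$. Project onto the span of their real and imaginary parts. For a suitable $L=O(\log T)$, the test (∗) applies. ∎

### 3.1 Dominated kernels

Under a density bound, the rank can be made linear by allowing several projections.

**Theorem 3.6.** Let $n\ge1$ and $k=\lceil4n\rceil\le T$. There are an integer $L=O(n\log T)$ and a family of $T^{O(n)}$ projections of rank $k$ with the following property. If $M(x,\cdot)\le n\nu$ for a distribution $\nu$ and all $x$, then for every $\alpha$ some member of the family reproduces $(\alpha M^{L+t})_{t=1}^T$.

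The family comes from linear recurrences. The next lemma is proved in Appendix A.

**Lemma 3.7.** For $k\le T$ there is a family of $T^{O(k)}$ projections of rank $k$ with the following property. Suppose distributions $q_1,q_2,\dots$ and reals $a_0,\dots,a_{k-1}$ satisfy $\sum_i|a_i|=1$ and $\|\sum_ia_iq_{t+i}\|\le(2T)^{-k-2}$ for all $t\ge1$. Then some member of the family reproduces $q_1,\dots,q_T$.

*Proof of Theorem 3.6.* Let $m(x,y)\le n$ be the transition density with respect to $\nu$. Let $\mathsf M$ be the operator on $L^2(\nu)$ that advances densities by one step. Its singular values satisfy
$$\sum_js_j(\mathsf M)^2=\iint m^2\,d\nu\,d\nu\le n .$$
For compact operators, $\prod_{j\le k}s_j(XY)\le\prod_{j\le k}s_j(X)s_j(Y)$ (Horn, 1950). Together with the AM–GM inequality, this gives
$$s_k(\mathsf M^L)^k\le\prod_{j\le k}s_j(\mathsf M)^L\le(n/k)^{kL/2}\le2^{-kL}.$$
So there is an operator $X$ of rank less than $k$ with $\|\mathsf M^L-X\|\le2^{-L}$.

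Let $g_i$ be the density of $\alpha M^{i+1}$, so that $\|g_i\|_2\le\sqrt n$. Choose $a_0,\dots,a_{k-1}$ with $\sum_i|a_i|=1$ and $X\sum_ia_ig_i=0$. Then
$$\Big\|\sum_ia_i\,\alpha M^{L+1+i}\Big\|\le\Big\|\mathsf M^L\sum_ia_ig_i\Big\|_2\le2^{-L}\sqrt n .$$
Further applications of $M$ do not increase the left side. Lemma 3.7 therefore applies with $q_t=\alpha M^{L+t}$ and $L=O(n\log T)$. ∎

## 4 A Relaxation for All Policies

### 4.1 The relaxation

The relaxation restricts a flow in time by a projection, and in space by a set that carries a regularizer.

**Definition 4.1.** Let $H\ge1$. A convex set $\mathcal C$ of distributions on $\mathcal X\times\mathcal L$ is *$H$-regular* if some $\Psi:\mathcal C\to[0,H]$ satisfies
$$\Psi(\alpha)+\Psi(\beta)-2\Psi\big(\tfrac{\alpha+\beta}2\big)\ge\|\alpha-\beta\|^2-H/T\qquad\text{for all }\alpha,\beta\in\mathcal C.$$

Given such a set and a projection $\Pi$, define the convex set
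$$\mathcal K(\Pi)=\big\{\text{flows }F\text{ of length }T:\ \bar F_t\in\mathcal C\text{ for all }t,\ \ \Pi\text{ reproduces }\bar F_1,\dots,\bar F_T\big\}.$$
Within this set, two flows that are close on average are close in each round. Let
$$\rho(F,G)^2=\frac1T\sum_t\|\bar F_t-\bar G_t\|^2,\qquad\kappa_t=\sqrt{T\,\Pi_{tt}}.$$

**Lemma 4.2.** For $F,G\in\mathcal K(\Pi)$ we have $\|\bar F_t-\bar G_t\|\le\kappa_t\,\rho(F,G)+2/T$. Moreover, $\sum_t\kappa_t^2=T\operatorname{rank}\Pi$.

*Proof.* Reproduction gives $\|\bar F_t-\bar G_t\|\le\sum_s|\Pi_{ts}|\,\|\bar F_s-\bar G_s\|+2/T$. Apply Cauchy–Schwarz with $\sum_s\Pi_{ts}^2=\Pi_{tt}$. The second claim holds because the trace of a projection is its rank. ∎

### 4.2 Extracting a controller

A planned flow need not start from the actual state distribution. The catch-up time lets us remove the discrepancy geometrically.

**Lemma 4.3.** Suppose the catch-up time is $D$. Let $F$ be a flow of length $h$, let $\alpha$ be a state distribution, and put $e=\|\alpha-F_1^x\|$. There is a flow $G$ with $G_1^x=\alpha$ and
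$$\|G_t-F_t\|\le2^{-\lfloor(t-1)/D\rfloor}e\quad(t\le h),\qquad\|G_hP-F_hP\|\le2^{-\lfloor h/D\rfloor}e .$$

*Proof.* If $h<D$ or $e=0$, run the decision rules of $F$ from $\alpha$.

Suppose $h=D$ and $e>0$. The Jordan decomposition gives $\alpha-F_1^x=\frac e2(\alpha'-\beta')$, where $\alpha',\beta'$ are distributions and $\frac e2\beta'\le F_1^x$. Let $F'$ be obtained by running the rules of $F$ from $\beta'$, so that $\frac e2F'_t\le F_t$. Let $G'$ be given by Definition 2.1 for $F'$ and $\alpha'$. Then $G=F+\frac e2(G'-F')$ is nonnegative and is a flow starting from $\alpha$. It satisfies $\|G_t-F_t\|\le e$ and $\|G_DP-F_DP\|\le e/2$.

For larger $h$, apply these two cases to consecutive pieces. ∎

## 5 Online Control

Fix an $H$-regular set $\mathcal C$ and a finite family $\mathcal P$ of projections of rank at most $r$, where $r\ge1$. Discard those for which $\mathcal K(\Pi)$ is empty. The algorithm keeps one regularized leader for each projection, averages them with exponential weights, and steers toward the average.

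> **Algorithm 1.** Set $\eta=\sqrt{H/(DrT)}$ and $\gamma=\sqrt{D\log(2|\mathcal P|)/T}$, and let $p_1$ be uniform on $\mathcal P$.
>
> Draw a uniform residue modulo $D$. Cut the rounds into blocks $I_1,\dots,I_J$, starting a new block at every round with that residue. Let $s_j$ be the first round of $I_j$. For $j=1,\dots,J$:
>
> 1. For each $\Pi$, let $F^{j,\Pi}$ minimize over $\mathcal K(\Pi)$, to within $H/T$,
> $$\Phi_j(F)=\eta\sum_{t<s_j}\langle c_t,\bar F_t\rangle+\frac1T\sum_{t=1}^T\Psi(\bar F_t).$$
> 2. Let $F^j=\sum_\Pi p_j(\Pi)F^{j,\Pi}$. Apply Lemma 4.3 to the restriction of $F^j$ to $I_j$ and the distribution of $x_{s_j}$. Play the decision rules of the resulting flow.
> 3. After the block, set $p_{j+1}(\Pi)\propto p_j(\Pi)\exp(-\gamma\ell_j(\Pi)/(3D))$, where
> $$\ell_j(\Pi)=\sum_{t\in I_j}\langle c_t,\bar F_t^{j,\Pi}\rangle+D\,\big\|\bar F^{j,\Pi}_{s_{j+1}}-\bar F^{j+1,\Pi}_{s_{j+1}}\big\|.$$
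> The last term is omitted when $j=J$.

Given the residue, the decision rules depend only on past costs. The learner therefore knows the distribution of $x_{s_j}$, conditionally on the residue.

**Theorem 5.1.** If the catch-up time is $D$, then for every $G\in\bigcup_{\Pi\in\mathcal P}\mathcal K(\Pi)$, Algorithm 1 satisfies
$$J_T(\mathcal A)-\sum_t\langle c_t,\bar G_t\rangle=O\Big(\sqrt{DT\,(rH+\log|\mathcal P|)}\Big).$$

*Proof.* We may assume $D\le T$, so that $J\le\min\{T,3T/D\}$. First condition on the residue and compare actual with planned costs.

Let $e_j$ be the distance between the distribution of $x_{s_j}$ and the state marginal of $F^j_{s_j}$. Let $d_j=\|\bar F^j_{s_{j+1}}-\bar F^{j+1}_{s_{j+1}}\|$ for $j<J$. All blocks except the first and last have length $D$, so Lemma 4.3 gives $e_{j+1}\le e_j/2+d_j$ for $2\le j<J$. Since $e_1,e_2\le2$, we get $\sum_je_j\le6+2\sum_jd_j$. In each round of $I_j$ the expected cost exceeds the planned cost by at most $e_j/2$. The total excess is therefore at most $3D+D\sum_jd_j$.

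Next,
$$d_j\le\sum_\Pi p_j(\Pi)\big\|\bar F^{j,\Pi}_{s_{j+1}}-\bar F^{j+1,\Pi}_{s_{j+1}}\big\|+\|p_{j+1}-p_j\|_1 .$$
The last term is at most $2\gamma$, because $\ell_j\in[0,3D]$ implies $p_{j+1}\ge e^{-\gamma}p_j$. Using the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), the expected total cost is at most
$$\sum_j\langle p_j,\ell_j\rangle+2\gamma DJ+3D\ \le\ \sum_j\ell_j(\Pi)+3D\Big(\frac{\log|\mathcal P|}\gamma+\frac{\gamma J}8\Big)+2\gamma DJ+3D$$
for every $\Pi$. The terms after $\sum_j\ell_j(\Pi)$ are $O(\sqrt{DT\log(2|\mathcal P|)})$. The following lemma, proved in Appendix A, completes the proof. ∎

**Lemma 5.2.** If $D\le T$ and $G\in\mathcal K(\Pi)$, then, in expectation over the residue,
$$\mathbb E\sum_j\ell_j(\Pi)\le\sum_t\langle c_t,\bar G_t\rangle+7\sqrt{HDrT}+7 .$$
The same holds if $\mathcal K(\Pi)$ is replaced throughout by a convex subset.

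Sometimes the benchmark's flow belongs to the relaxation only after its first $T_0$ terms are deleted. We then play a fixed action for $T_0$ rounds and start Algorithm 1 afterwards, padding the costs with zeros. This adds at most $T_0$ to the regret.

### 5.1 Noisy systems

Fix a distribution $\nu$ on $\mathcal X$. Call a benchmark *$n$-dominated* if, almost surely along its trajectory, $P_\pi(x_t,\cdot)\le n\nu$ for all $t\ge1$.

**Theorem 5.3.** Suppose the catch-up time is $D$ and there are $m$ labels. There is an algorithm whose regret against all $n$-dominated benchmarks is
$$O\Big(\sqrt{nDT\log(mT)}\Big).$$

*Proof.* We may assume $\lceil4n\rceil\le T$ and $n\log T\le T$, since the regret never exceeds $T$.

Let $\nu'$ be the product of $\nu$ and the uniform distribution on labels. Let $\mathcal C$ consist of the distributions bounded by $nm\nu'$, and put $\Psi=4\,\mathrm{KL}(\cdot\,\|\,\nu')$. With $\mu=(\alpha+\beta)/2$, Pinsker's inequality gives
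$$\Psi(\alpha)+\Psi(\beta)-2\Psi(\mu)=4\,\mathrm{KL}(\alpha\|\mu)+4\,\mathrm{KL}(\beta\|\mu)\ge\|\alpha-\beta\|^2 .$$
Thus $\mathcal C$ is $H$-regular with $H=1+4\log(nm)$. It contains the benchmark's distributions from round 2 on.

Replace $P_\pi(x,\cdot)$ by $\nu$ wherever it is not bounded by $n\nu$. This does not change the benchmark's state distributions, so Theorem 3.6 applies to them. After $O(n\log T)$ rounds, the benchmark's flow lies in $\mathcal K(\Pi)$ for a member of that family. Apply Theorem 5.1 with $r=\lceil4n\rceil$ and $\log|\mathcal P|=O(n\log T)$. ∎

Here are two applications.

* *Low-rank MDPs.* Suppose the laws $P(\cdot\mid x,u)$ span a space of dimension $d$. Among the distributions in this space, choose a basis $\nu_1,\dots,\nu_d$ with the largest absolute determinant (Awerbuch and Kleinberg, 2008). By Cramer's rule, every transition law has coefficients in $[-1,1]$, so it is at most $\sum_i\nu_i$. All benchmarks are $d$-dominated, and $\mathcal R_T=O(\sqrt{dDT\log(mT)})$.

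* *Nonlinear systems with additive noise.* Suppose $x_{t+1}=f(x_t,u_t)+w_t$ in $\mathbb R^d$, where the noise has density at most $b$. Every benchmark that keeps the state in a given bounded set $K$ is dominated, with $\nu$ uniform on $K$ and $n=b\operatorname{vol}(K)$. The dynamics, costs and policies need only be measurable.

The dependence on $n$ and $T$ cannot be improved beyond the logarithm.

**Proposition 5.4.** For every integer $n\le T$ there is a system with $n$ states, two labels and catch-up time 1 for which $\mathcal R_T=\Omega(\sqrt{nT})$. For $n=2^D$, the same bound holds for a system with four actions and catch-up time $D$.

*Proof.* In the first system, an action specifies the next state and a binary label. In the second, the state is a string of $D$ bits, and an action specifies a bit to shift in and a binary label. In both, some policy cycles through all $n$ states; in the second, use a de Bruijn cycle.

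In each round, charge 1 if the label differs from a fresh fair bit. Every learner pays $T/2$ in expectation. The cycling policy can use the majority bit of each residue class modulo $n$. This saves $\Omega(\sqrt{T/n})$ in expectation in each of the $n$ classes. ∎

**Remark 5.5.** The family in Theorem 3.6 is exponentially large. Using Theorem 3.5 instead gives a single convex relaxation and regret $\tilde O(n^{3/2}\sqrt{DT})$. For a finite MDP, each block then requires one convex program and one linear program, both of size polynomial in $|\mathcal X|$, $|\mathcal U|$ and $T$.

## 6 Steady States Determine the Regret

We now drop all assumptions on the noise and the labels. For $0<\delta\le1$, let $N(\delta)$ be the supremum of the integers $k$ for which there are $\mu_1,\dots,\mu_k\in\mathcal S$ and disjoint sets $E_1,\dots,E_k$ with $\mu_j(E_j)\ge\delta$. Lemma 6.3 below shows that $\mathcal S$ is nonempty, so $N(\delta)\ge1$. Put
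$$\Gamma_T=\sqrt T+\sup_{0<\delta\le1}\delta\sqrt{T\min\{T,\log N(\delta)\}} .$$

**Theorem 6.1.** For every system with catch-up time $D<\infty$ and every $T\ge2$,
$$c\,\Gamma_T\ \le\ \mathcal R_T+\sqrt T\ \le\ C\,\Gamma_T\log^3T ,$$
and the same bounds hold for $\mathcal R_T^{\rm ideal}$. Here $c>0$ is absolute. The finite constant $C$ depends only on $D$ and $N(\delta_0)$, where $\delta_0>0$ depends only on $D$.

**Corollary 6.2.** Suppose the catch-up time is finite.

1. If $N(\delta)<\infty$ for all $\delta$, then $\mathcal R_T=o(T)$. Otherwise $\mathcal R_T=\Omega(T)$.
2. If $\mathcal U$ is finite, then $\mathcal R_T\le C'\sqrt T\log^3T$, where $C'$ depends only on $D$ and $|\mathcal U|$.

By Proposition 5.4, the constant $C'$ must be exponential in $D$. Under uniform mixing, in contrast, the regret is polynomial in the mixing time.

The proof begins by relating arbitrary flows to steady states. Let $h_i=iD+1$, $N_i=N(2^{-i})$ and $\tau_i=2^{2-i}h_i$.

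**Lemma 6.3.** For $i\ge1$ and every flow $F$ of length $h=h_i$, there is $\mu\in\mathcal S$ with $\|(\bar F_h-h\mu)_+\|\le2^{1-i}$.

*Proof.* We close $F$ into a loop. Let $F^0=F$, and obtain $F^{p+1}$ by applying Lemma 4.3 to $F^p$ with initial distribution $F^p_hP$. Let $g_p$ be the distance from $F_h^pP$ to the initial state distribution of $F^p$. Then $g_0\le2$, and
$$\|F_t^{p+1}-F_t^p\|\le g_p,\qquad g_{p+1}\le\|F_h^{p+1}-F_h^p\|\le2^{-i}g_p .$$
So the flows converge to a flow $G$ with $G_hP=G_1^x$ and $\|G_h-F_h\|\le4\cdot2^{-i}$. The average $\mu=\frac1h\sum_t\bar G_t$ is a steady state, and $\bar G_h\le h\mu$. Finally, the positive part of $\bar F_h-\bar G_h$ has half its norm. ∎

The next step is a quantitative form of a classical argument on weak compactness (Grothendieck, 1953).

**Lemma 6.4.** If $i\ge1$ and $N_i<\infty$, there is a measure $\nu_i$ of mass $2^ih_iN_i^2$ such that $\|(\bar F_t-\nu_i)_+\|\le\tau_i$ for every flow $F$ and every $t\ge h_i$.

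*Proof.* Let $\delta=2^{-i}$ and $K=N_i/\delta$. For as long as possible, choose $\mu_1,\mu_2,\dots\in\mathcal S$ with
$$\Big\|\Big(\mu_j-K\sum_{p<j}\mu_p\Big)_+\Big\|>2\delta .$$
A positive set $E_j'$ of this signed measure has $\mu_j(E_j')>2\delta$, and $\mu_p(E'_j)\le1/K$ for $p<j$. If we could make $N_i+1$ choices, the disjoint sets $E_j=E_j'\setminus\bigcup_{j<p\le N_i+1}E_p'$ would satisfy $\mu_j(E_j)>2\delta-N_i/K=\delta$. This contradicts the definition of $N_i$.

The process therefore stops with a measure $\lambda=K\sum_j\mu_j$ of mass at most $2^iN_i^2$, such that $\|(\mu-\lambda)_+\|\le2\delta$ for all $\mu\in\mathcal S$. Enlarge $\lambda$ to have exactly this mass, and set $\nu_i=h_i\lambda$. Lemma 6.3, applied to the $h_i$ terms ending at $t$, gives $\|(\bar F_t-\nu_i)_+\|\le2\delta(1+h_i)\le\tau_i$. ∎

These bounds yield a regularizer, constructed in Appendix A.

**Lemma 6.5.** If $I\ge1$ and $N_I<\infty$, the set $\mathcal C$ of distributions $\alpha$ with $\|(\alpha-\nu_i)_+\|\le\tau_i$ for $1\le i\le I$ is $H$-regular, where
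$$H=1+8T\tau_I^2+32I\sum_{i=1}^I\tau_{i-1}^2\log\Big(1+\frac{\|\nu_i\|}{\tau_{i-1}}\Big).$$

*Proof of Theorem 6.1.* We start with the upper bounds. Constants here may depend on $D$ and $N(\delta_0)$.

Let $i_0$ be the least $i$ with $\tau_i\le1/4$, and set $\delta_0=2^{-i_0}$. If $\log N_{i_0}>T$ or $T<2^{i_0}$, then $\Gamma_T\ge\delta_0T$, and the trivial regret bound $T$ suffices. Otherwise let $I\ge i_0$ be the largest integer with $2^I\le T$ and $\log N_I\le T$.

Every policy is forgetful, with common parameters. Indeed, let $h=h_{i_0}$. If $\alpha P_\pi^h(E)\ge1/2$, then Lemma 6.4 gives $\nu_{i_0}(E\times\mathcal L)\ge1/4$. So $P_\pi$ is $(k,h)$-forgetful for $k=\lfloor4\|\nu_{i_0}\|\rfloor+1$. By Theorem 3.5, one projection $\Pi$ of rank $O(\log^2T)$ reproduces every benchmark. Take $\mathcal C$ from Lemma 6.5. By Lemma 6.4, every benchmark's flow lies in $\mathcal K(\Pi)$ after its first $h_I=O(\log T)$ terms are deleted.

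We next bound $H$. For $1\le i\le I$ we have
$$\tau_{i-1}^2=O(4^{-i}\log^2T),\qquad\log\Big(1+\frac{\|\nu_i\|}{\tau_{i-1}}\Big)=O(i+\log N_i),\qquad4^{-i}(i+\log N_i)\le\frac{2\Gamma_T^2}T .$$
By maximality of $I$, either $2^{I+1}>T$ or $\log N_{I+1}>T$. In both cases $2^{-I}\le2\Gamma_T/T$. It follows that $H=O(\Gamma_T^2T^{-1}\log^4T)$, and Theorem 5.1 gives $\mathcal R_T=O(\Gamma_T\log^3T)$.

For the idealized game, apply Lemma 5.2 to the set of constant flows, with blocks of length one and the projection onto constant sequences. Lemma 6.4 shows that $\mathcal S\subseteq\mathcal C$. We obtain $\mathcal R_T^{\rm ideal}=O(\sqrt{HT})=O(\Gamma_T\log^2T)$.

For the lower bounds, take $k\ge2$ steady states $\mu_j$ and disjoint sets $E_j$ with $\mu_j(E_j)\ge\delta$. With independent uniform signs $\epsilon_{tj}$, let
$$c_t=\tfrac12-\tfrac12\sum_j\epsilon_{tj}\mathbf 1_{E_j}.$$
In either game, every learner pays $T/2$ in expectation. Each $\mu_j$ is realized by a benchmark that starts in steady state.

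Put $S_j=\sum_t\epsilon_{tj}$ and $s=\mathbb E\max_jS_j$. The standard estimates for maxima of random walks give
$$c_0\sqrt{T\min\{T,\log k\}}\le s\le\sqrt{2T\log k}$$
with an absolute $c_0>0$. Let $j^\star$ be a maximizer, with ties broken uniformly. By symmetry, given $j^\star=j$, the variable $S_j$ has mean $s$ and each other $S_p$ has mean $-s/(k-1)$. The expected regret against $\mu_{j^\star}$ is therefore at least
$$\frac s2\Big(\delta-\frac1{k-1}\Big)\ge\frac{c_0}2\,\delta\sqrt{T\min\{T,\log k\}}-\sqrt T .$$
Take the supremum over $k$ and $\delta$, and use that both minimax regrets are nonnegative. ∎

*Proof of Corollary 6.2.* For each $\delta$ we have $\Gamma_T/T\le T^{-1/2}+\max\{\delta,\sqrt{\log N(\delta)/T}\}$. If $N(\delta)=\infty$, then $\Gamma_T\ge\delta T$. This proves part 1.

For part 2, fix a state and let $U$ be the flow of uniformly random actions from it. By induction, every flow $G$ from that state satisfies $G_h\le|\mathcal U|^hU_h$. Suppose $\mu\in\mathcal S$ and $\mu(E)\ge2^{1-i}$. Lemma 4.3, applied to the constant flow of $\mu$, gives such a $G$ with $\bar G_{h_i}(E)\ge2^{-i}$. Hence $\bar U_{h_i}(E)\ge2^{-i}|\mathcal U|^{-h_i}$, and $N(2^{1-i})\le2^i|\mathcal U|^{h_i}$. This bounds both $\Gamma_T/\sqrt T$ and $N(\delta_0)$ in terms of $D$ and $|\mathcal U|$. ∎

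## 7 Linear Quadratic Control

We return to the model of Cohen et al. (2018), with an invertible input matrix. Let $x_1=0$ and $x_{t+1}=Ax_t+Bu_t+w_t$ in $\mathbb R^d$. The coordinates of $w_t$ are independent centered Gaussians with standard deviations $\sigma_i\in(0,1]$. The costs are $x^{\mathsf T}Q_tx+u^{\mathsf T}R_tu$, where $Q_t,R_t\succeq0$ have trace at most 1.

The benchmark starts at 0 and may use any measurable policy whose inputs satisfy $\|Ax+Bu\|_\infty\le1$. Put
$$n=\prod_{i=1}^d\Big(1+\frac{\sqrt{2/\pi}}{\sigma_i}\Big).$$
Constants in this section depend only on $A$, $B$ and $d$.

**Theorem 7.1.** There is an algorithm with regret $O(\sqrt{nT}\log^{3/2}T)$ against all these policies.

Conversely, let $d\ge2$, $A=B=I$, $\sigma_1=1/10$ and $\sigma_2=\dots=\sigma_d=\sigma$. There is $c>0$ such that every algorithm has worst-case regret at least $cT-O(1)$ whenever $T(\log T)^{(d-1)/2}\le cn$.

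The proof is in Appendix A. In this example, the horizon needed to compete with nonlinear policies is $\sigma^{-(d-1)}$, up to logarithms. Against strongly stable linear policies, the bound of Cohen et al. needs only a power of $1/\sigma$ that does not grow with $d$.

## References

* Y. Abbasi-Yadkori, P. Bartlett, C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. arXiv:1303.3055, 2013.
* N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019a.
* N. Agarwal, E. Hazan, K. Singh. Logarithmic regret for online control. NeurIPS, 2019b.
* B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
* K. Bhatia, K. Sridharan. Online learning with dynamics: a minimax perspective. NeurIPS, 2020.
* N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
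* G. Chandrasekaran, A. Tewari. Learning in online MDPs: is there a price for handling the communicating case? arXiv:2111.02024, 2021.
* A. Cohen, A. Hassidim, T. Koren, N. Lazic, Y. Mansour, K. Talwar. Online linear quadratic control. ICML, 2018.
* Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. NeurIPS, 2022.
* O. Dekel, E. Hazan. Better rates for any adversarial deterministic MDP. ICML, 2013.
* T. Dick, A. György, C. Szepesvári. Online learning in Markov decision processes with changing cost sequences. ICML, 2014.
* N. Dmitriev, E. Dynkin. On characteristic roots of stochastic matrices. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1946.
* W. Doeblin. Sur les propriétés asymptotiques de mouvements régis par certains types de chaînes simples. *Bull. Math. Soc. Roum. Sci.*, 1937.
* Y. Emek, R. Lavi, R. Niazadeh, Y. Shi. Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. NeurIPS, 2020.
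* E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
* P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
* A. Grothendieck. Sur les applications linéaires faiblement compactes d'espaces du type $C(K)$. *Canad. J. Math.*, 1953.
* E. Hazan, K. Singh, C. Zhang. Learning linear dynamical systems via spectral filtering. NeurIPS, 2017.
* A. Horn. On the singular values of a product of completely continuous operators. *PNAS*, 1950.
* A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
* F. Karpelevich. On the characteristic roots of matrices with nonnegative elements. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1951.
* M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
* H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
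* T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
* Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
* A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

## A Technical Proofs

### A.1 Proof of Lemma 3.3

Write $\omega=\omega(\theta)$. Since $|e^{2\pi ix}-1|\ge4\operatorname{dist}(x,\mathbb Z)$, it suffices to separate the numbers $t_j\theta$ by $1/(8k)$ modulo 1. Dirichlet's theorem gives $\omega\le1/k$. If $\omega\ge1/(8k)$, take the integers $0,\dots,k-1$.

Otherwise let $q<k$ attain the minimum, and write $q\theta=a+\beta$ with $a\in\mathbb Z$ and $|\beta|=\omega$. Minimality forces $\gcd(a,q)=1$. Let $b=\lceil1/(8k\omega)\rceil$, so that $1/(8k)\le b\omega\le1/(4k)$. Consider the integers
$$t=s+qbj,\qquad0\le s<q,\quad0\le j<\lceil k/q\rceil .$$
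There are at least $k$ of them, and each is less than $2kb\le1/(2\omega)$. Modulo 1 we have $t\theta=sa/q+t\beta/q$. The offsets $t\beta/q$ share a sign and have modulus less than $1/(2q)$. Points with different $s$ are therefore at least $1/(2q)$ apart. Points with the same $s$ differ by $|j-j'|b\omega$, which lies in $[1/(8k),1/2]$. ∎

### A.2 Proof of Lemma 3.7

For $b\in\mathbb R^k$, let $V_b\subseteq\mathbb R^T$ be the space of solutions of $y_{t+k}=\sum_{i<k}b_iy_{t+i}$, and let $\Pi_b$ be the projection onto it. We first find a suitable $b$ and then discretize.

Let $k'<k$ be the degree of $\sum_ia_i\zeta^i$. Factor this polynomial as $a_*\prod_{j\le k'}(\alpha_j\zeta-\beta_j)$, with $\max\{|\alpha_j|,|\beta_j|\}=1$. Its coefficients have absolute sum 1, so $|a_*|\ge2^{-k'}$.

On an interval of at most $T$ points, the equation $\alpha_jv_{t+1}-\beta_jv_t=e_t$ has a solution with $\|v\|_\infty\le T\|e\|_\infty$. To obtain it, solve forward from zero if $|\alpha_j|=1$, and backward from zero otherwise.

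Now let $y_t=\langle f,q_t\rangle$ with $|f|\le1$. Inverting the factors one at a time and taking real parts gives $v\in\mathbb R^T$ with
$$\sum_{i\le k'}a_i(y-v)_{t+i}=0\quad(1\le t\le T-k'),\qquad\|v\|_\infty\le(2T)^{k'}(2T)^{-k-2}\le\frac1{2T^2}.$$
Multiply the polynomial by $\zeta^{k-k'}/a_{k'}$ to make it monic of degree $k$. This shows that $y-v\in V_b$ for a vector $b$ that does not depend on $f$. By (∗), the reproduction error of $\Pi_b$ is at most $1/(2T)$.

The space $V_b$ has a basis matrix $Y$ whose first $k$ rows form the identity and whose entries are polynomials in $b$ of degree at most $T$. The entries of $\Pi_b=Y(Y^{\mathsf T}Y)^{-1}Y^{\mathsf T}$ are thus ratios of polynomials of degree at most $2kT$, with positive denominator. Comparing every entry with every multiple of $1/(2T^2)$ in $[-1,1]$ amounts to reading the signs of $T^2(4T^2+1)$ polynomials.

Any $p\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables realize at most $(8e\Delta p/k)^k$ sign vectors in $\{-,0,+\}^p$ (Warren, 1968; see Goldberg and Jerrum, 1995, for this form). Here that number is $T^{O(k)}$. Keep one projection for each sign vector. Projections with the same signs differ by at most $1/(2T^2)$ in each entry, so the replacement adds at most $1/(2T)$ to the reproduction error. ∎

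### A.3 Proof of Lemma 5.2

We omit the superscript $\Pi$, and define $\Phi_{J+1}$ and $F^{J+1}$ using $s_{J+1}=T+1$. Put
$$\epsilon=H/T,\qquad C_j(F)=\sum_{t\in I_j}\langle c_t,\bar F_t\rangle,\qquad\rho_j=\rho(F^j,F^{j+1}),\qquad K_j=\sum_{t\in I_j}\kappa_t .$$
Lemma 4.2 gives $\sum_jK_j^2\le DrT$ and
$$\Delta_j:=C_j(F^j)-C_j(F^{j+1})\le\tfrac12K_j\rho_j+|I_j|/T .$$

For feasible $F$, the midpoint of $F$ and $F^j$ has $\Phi_j$-value at least $\Phi_j(F^j)-\epsilon$. Regularity therefore gives
$$\Phi_j(F)-\Phi_j(F^j)\ge\rho(F,F^j)^2-3\epsilon .$$
Add this inequality at index $j$ with $F=F^{j+1}$ to the one at index $j+1$ with $F=F^j$. Since $\eta D\le H$,
$$2\rho_j^2\le6\epsilon+\eta\Delta_j\le7\epsilon+\tfrac12\eta K_j\rho_j\le7\epsilon+\rho_j^2+\eta^2K_j^2/16 .$$
Summing over $j\le J\le T$ yields $\sum_j\rho_j^2\le8H$.

Let $Z=\sqrt{HDrT}$. Cauchy–Schwarz gives
$$\sum_j\Delta_j\le\sqrt2\,Z+1 .\tag{1}$$

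Next we use the be-the-leader argument (Kalai and Vempala, 2005). Approximate minimality gives $\inf\Phi_{j+1}\ge\inf\Phi_j+\eta C_j(F^{j+1})-\epsilon$. Also $\inf\Phi_1\ge0$ and $\inf\Phi_{J+1}\le\eta\sum_jC_j(G)+H$. Hence
$$\sum_jC_j(F^{j+1})\le\sum_jC_j(G)+2H/\eta=\sum_jC_j(G)+2Z .\tag{2}$$

Finally, each round $t\ge2$ starts a block with probability $1/D$, so $\mathbb E\sum_{j<J}\kappa_{s_{j+1}}^2\le rT/D$. By Lemma 4.2, Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\,D\sum_{j<J}\big\|\bar F^j_{s_{j+1}}-\bar F^{j+1}_{s_{j+1}}\big\|\le D\sqrt{8H\cdot rT/D}+6=\sqrt8\,Z+6 ,\tag{3}$$
where we used $J\le3T/D$. Adding (1), (2) and (3) proves the bound. The only properties of the feasible set that we used are convexity and containment in $\mathcal K(\Pi)$. ∎

### A.4 Proof of Lemma 6.5

The set $\mathcal C$ is convex. Call a decomposition $\alpha=\sum_{i=1}^I\alpha_i+\alpha_*$ into nonnegative measures *admissible* if
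$$\alpha_i\le\nu_i,\qquad\|\alpha_i\|\le\tau_{i-1},\qquad\|\alpha_*\|\le\tau_I .$$
Every $\alpha\in\mathcal C$ has one. At step $i$, let $\alpha_i$ be the minimum of $\nu_i$ and the current remainder. The new remainder is at most $(\alpha-\nu_i)_+$, and $\tau_0=4$ covers the first step.

Let $\hat\nu_i$ be $\nu_i$ rescaled to have mass $\tau_{i-1}$. With $g=d\alpha_i/d\hat\nu_i$, define
$$\psi_i(\alpha_i)=8\tau_{i-1}\int(1+g)\log(1+g)\,d\hat\nu_i .$$
We have $g\le\|\nu_i\|/\tau_{i-1}$ and $\int(1+g)\,d\hat\nu_i\le2\tau_{i-1}$. Therefore
$$0\le\psi_i\le16\tau_{i-1}^2\log(1+\|\nu_i\|/\tau_{i-1}).$$
Along the segment from $\alpha_i$ to $\beta_i$, with $v=d(\beta_i-\alpha_i)/d\hat\nu_i$, Cauchy–Schwarz bounds the second derivative of $\psi_i$ from below:
$$8\tau_{i-1}\int\frac{v^2}{1+g}\,d\hat\nu_i\ge4\|\alpha_i-\beta_i\|^2 .$$
It follows that $\psi_i(\alpha_i)+\psi_i(\beta_i)-2\psi_i(\frac{\alpha_i+\beta_i}2)\ge\|\alpha_i-\beta_i\|^2$.

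Let $\Psi(\alpha)$ be the infimum of $2I\sum_i\psi_i(\alpha_i)$ over admissible decompositions. Then $0\le\Psi\le H$. For any admissible decompositions of $\alpha$ and $\beta$, their average is admissible for $(\alpha+\beta)/2$, and
$$2I\sum_i\|\alpha_i-\beta_i\|^2\ge2\Big(\sum_i\|\alpha_i-\beta_i\|\Big)^2\ge\|\alpha-\beta\|^2-2\|\alpha_*-\beta_*\|^2\ge\|\alpha-\beta\|^2-8\tau_I^2 .$$
Choosing decompositions arbitrarily close to the two infima gives the inequality in Definition 4.1. ∎

### A.5 Proof of Theorem 7.1

*Upper bound.* Take $v=Ax+Bu\in[-1,1]^d$ as the action. The catch-up time is 1. The supremum over $v$ of the density of $v+w_t$ integrates to $n$, so all policies are $n$-dominated with respect to its normalization.

Let the label be a pair $v',v''$ of independent random points of $\{\pm1\}^d$, each with mean $v$. There are $4^d$ labels, and the function
$$x^{\mathsf T}Q_tx+\big(B^{-1}(v'-Ax)\big)^{\mathsf T}R_t\,B^{-1}(v''-Ax)$$
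has the true cost as its conditional mean. Set it to zero when $\|x\|_\infty>1+3\sqrt{\log T}$. By the Gaussian tail bound, this changes the expected total cost of any controller by $O(1)$. The resulting function is $O(\log T)$ in absolute value. Rescale it to $[0,1]$ and apply Theorem 5.3.

*Lower bound.* Only the first coordinate is charged. Even rounds cost $u_{t,1}^2$. Odd rounds cost $q_tx_{t,1}^2$, where the $q_t$ are independent fair bits.

For even $t<T$, write $x=x_{t,1}$ and $v=x+u_{t,1}$. Averaged over $w_t$, rounds $t$ and $t+1$ together cost
$$(v-x)^2+q_{t+1}(v^2+\sigma_1^2).$$
A learner chooses $v$ without knowing $q_{t+1}$. We have $\min_v\{(v-x)^2+v^2/2\}=x^2/3$ and $\mathbb Ex^2\ge\sigma_1^2$. So the learner pays at least $(\frac13+\frac12)\sigma_1^2$ per pair in expectation.

The benchmark keeps time in the other coordinates. Here $n=\Theta(\sigma^{-(d-1)})$. If $c$ is small enough, $[-1,1]^{d-1}$ therefore contains points $z_1=0,z_2,\dots,z_{T+1}$ at mutual $\ell_\infty$-distance at least $6\sigma\sqrt{\log T}$. The policy reads $t$ from the nearest of $z_1,\dots,z_T$ and steers these coordinates to $z_{t+1}$. It ever misreads $t$ with probability $O(T^{-3})$. This event is independent of the noise in the first coordinate, so it contributes $O(1)$ to the cost.

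In the first coordinate, the policy uses $v=0$ in odd rounds. In even rounds it uses $v=x/(1+q_{t+1})$ if $|x|\le1$, and $v=0$ otherwise. For each fixed cost sequence this is a stationary policy. When the clock is read correctly, its expected cost per pair is at most
$$\tfrac14\sigma_1^2+\mathbb Ex^4+\tfrac12\sigma_1^2=0.78\,\sigma_1^2 .$$
The learner thus loses at least $0.05\,\sigma_1^2$ per pair in expectation. Summing over pairs gives the claim for some fixed cost sequence. ∎
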